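\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\val}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Strategy Iteration that Keeps Pace with Value Iteration\\
can be Forced to Take Exponential Time,\\
even using Non-Deterministic Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luttenberger's strategy iteration for parity games valuates, in each step, the
non-deterministic strategy formed by all profitable switches. His valuation is
defined for every strategy that creates no odd cycle, so one may also add edges
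which are not yet profitable. We ask whether some way of doing so makes the
iteration polynomial.

We show that such extensions can save exponentially many steps, but that no
rule for choosing them is polynomial. More generally, consider any sequence of
strategies with non-decreasing valuations in which two consecutive strategies
together create no odd cycle, and every step gains at least as much as a step
of value iteration. We construct arenas (of unbounded out-degree) with an
initial strategy from which \emph{every} such sequence needs $2^{\Omega(|V|)}$
steps to become optimal. If the sequence may lag behind value iteration by a
factor $k$, the bound is $2^{\Omega(|V|/k^5)}$.

Finally, for fixed $k$ and a fixed odd number $d\ge5$ of colors, we obtain the
bound $\Omega(|V|^{d-2})$. Counting valuations gives the upper bound
$O(|V|^{d+1})$, which is therefore tight up to a factor $|V|^3$ for every rule
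of this kind.
\end{abstract}

\section{Introduction}

In a parity game, players $0$ and $1$ move a token along the edges of a finite
directed graph $(V,E)$. Each node has an owner, who chooses the next move, and
one of the colors $0,\dots,d-1$. Player $0$ wins if the highest color seen
infinitely often is even. From each node one of the players can win without
memory \cite{EJ91,Mos91}. The winner can be found in quasi-polynomial time
\cite{CJKLS17}, and recent preprints give polynomial bounds of very high degree
(see \cite{Com26}).

This article is about strategy iteration \cite{VJ00,BSV04}, a method which
solves these games well in practice. It keeps a strategy $\sigma$ of player
$0$, computes a valuation of $\sigma$, and switches some nodes to edges which
look profitable under this valuation. Luttenberger \cite{Lut08} extended the
valuation to \emph{non-deterministic} strategies, which may allow several edges
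at a node. The set $I_\sigma$ of all profitable edges is such a strategy, and
it is at least as good as each of its subsets. Moving from $\sigma$ to
$I_\sigma$ is thus a locally optimal step. The resulting algorithm is that of
Schewe \cite{Sch08}; see \cite{CO21} for its use in reactive synthesis.

However, $I_\sigma$ is optimal only among its subsets. The valuation of
\cite{Lut08} can be computed in polynomial time for every \emph{reasonable}
strategy, that is, every strategy which creates no cycle with odd highest
color, and it grows when edges are added. So we may extend $I_\sigma$ by edges
which are not yet profitable, for instance until no further edge fits. This
gives a step which is never worse and often better. It is also aimed at the
weakness used by Friedmann's exponential lower bound \cite{Fri11}: there, an
even cycle stays open because its edges are not profitable at the same time.
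We ask:
\begin{quote}
Can $I_\sigma$ always be extended in such a way that strategy iteration ends
after polynomially many steps?
\end{quote}

Extensions do have real power. We give arenas on which they reduce the number
of steps from exponential to linear (Theorem~\ref{thm:sep}). Nevertheless the
answer is no, even for a rule which knows an optimal strategy.

We prove this for a much larger class of iterations. A \emph{step} may lead
from $\sigma$ to any $\sigma'$ such that $\sigma\cup\sigma'$ is reasonable and
the valuation does not decrease. A run is \emph{$k$-paced} if any $k$
consecutive steps gain at least as much as one step of value iteration. For
$k=1$ this is the property of greedy strategy iteration on which its analysis
for discounted games rests \cite{HMZ13}. It holds for the greedy rule of
\cite{VJ00}, for the rule of Schewe and Luttenberger, and for all extensions of
the latter. Theorem~\ref{thm:main} gives arenas and initial strategies from
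which every $k$-paced run has length $2^{\Omega(|V|/k^5)}$. A run of linear
length exists from every initial strategy. So, on these arenas, being fast
requires leaving some visible gain unrealized for a long time.

The same construction gives $\Omega(|V|^{d-2})$ steps for fixed $k$ and fixed
odd $d\ge5$. The bound $|V|\cdot(|V|/d+1)^d$ of \cite{Lut08}, which merely
counts valuations, is therefore nearly tight for every paced rule. In
particular, for large $d$ no such rule reaches the exponent $d/2$ of
\cite{Jur00}. To the best of our knowledge, this is new even for the two
classical rules.

Most earlier lower bounds treat a single rule. Friedmann \cite{Fri11} uses one
family of games for the greedy rule and a modified family for Schewe's rule.
Further rules are treated in \cite{FHZ11,AF17,DLM24}. There are also bounds for
classes of single-switch rules, namely for combinations of three classical
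pivot rules \cite{DM23} and for rules which only see rankings of the profitable
edges \cite{DLMM25}. The rules in these works switch only to profitable edges.
Our bound allows other edges, and places no limit on what a rule may know or
compute.

The layout of our counter is taken from Friedmann \cite{Fri11}: digits are
stored in even cycles which player $1$ has to leave, a lane distracts the open
cycles, and a fast and a slow copy of the counter value cause the reset. Long
cycles serve as timers in \cite{FHZ11}. What we add is a delay line which
withstands all steps of the above kind, digits which also use the odd colors,
and an analysis which does not depend on a rule.

\paragraph{Organization:}
Section~2 recalls escape arenas and their valuation. Section~3 defines paced
runs and states the main theorem. Section~4 builds the arenas. Section~5
compares extensions with the algorithm by Schewe and Luttenberger. An example
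and the longer proofs are in the appendix.

\section{Preliminaries}

We use the setting of \cite{Lut08}, which builds on \cite{BSV04}. Let $V_i$ be
the set of nodes of player $i$. The \emph{escape arena} has an additional sink
$\bot$ and an edge from every node of $V_0$ to $\bot$. Let $E_0$ be the set of
all edges leaving $V_0$, including these escape edges.

A \emph{strategy} is a set $\sigma\subseteq E_0$ with at least one edge at every
node of $V_0$. It is \emph{deterministic} if it has exactly one. A cycle is
\emph{odd} if its highest color is odd, and $\sigma$ is \emph{reasonable} if
$\sigma$ and the edges of player $1$ form no odd cycle. We write
$\sigma_\bot=V_0\times\{\bot\}$.

The \emph{profile} of a finite path is the vector in $\mathbb{Z}^d$ which counts
its nodes of each color, and $\wp(v)$ is the profile of the single node $v$. Two
vectors are compared at the highest color where they differ. The larger entry
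is better ($\succ$) if this color is even, and the smaller entry is better if
it is odd. This makes $\mathbb{Z}^d$ an ordered group.

For reasonable $\sigma$, the \emph{valuation} $\val_\sigma(v)$ is the best
profile of a play from $v$ which player $0$ can guarantee using edges of
$\sigma$. Infinite plays are worth $\infty$. We call an arena
\emph{terminating} if $\sigma_\bot$ is reasonable and all these valuations are
finite. \emph{All arenas in this article are terminating.} The sets of
improvements and strict improvements of $\sigma$ are
\begin{align*}
I_\sigma&=\{(u,v)\in E_0\mid \val_\sigma(u)\preceq\wp(u)+\val_\sigma(v)\},\\
S_\sigma&=\{(u,v)\in E_0\mid \val_\sigma(u)\prec\wp(u)+\val_\sigma(v)\}.
\end{align*}

\begin{fact}[\cite{Lut08}]\label{fact}
Let $\sigma$ be a reasonable strategy and $\sigma'$ a strategy.
\begin{enumerate}
\item[(a)] $\val_\sigma(\bot)=0$. For $u\in V_0$, $\val_\sigma(u)$ is the
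maximum of $\wp(u)+\val_\sigma(v)$ over $(u,v)\in\sigma$. For $u\in V_1$ it is
the minimum over $(u,v)\in E$. Each $\val_\sigma(u)$ is the profile of a simple
path.
\item[(b)] If $\sigma'\subseteq\sigma$, then $\val_{\sigma'}\preceq\val_\sigma$.
\item[(c)] If $\sigma'\subseteq I_\sigma$, then $\sigma'$ is reasonable and
$\val_\sigma\preceq\val_{\sigma'}$.
\item[(d)] If $\sigma'$ is reasonable and $\sigma'\cap S_\sigma=\emptyset$, then
$\val_{\sigma'}\preceq\val_\sigma$.
\end{enumerate}
\end{fact}

In view of (d), $\sigma$ is called \emph{optimal} if $S_\sigma=\emptyset$. A
\emph{tight part} of $\sigma$ is a deterministic $\sigma'\subseteq\sigma$ which
attains all maxima in (a). By (b) and (c) it has the same valuation as $\sigma$.

\section{Extended Improvement Steps}

The sets $I_\sigma$ and $S_\sigma$ depend only on $\val_\sigma$. We can therefore
record an iteration over non-deterministic strategies by listing tight parts.

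\begin{definition}
A \emph{step} is a pair $(\sigma,\sigma')$ of deterministic strategies such that
$\sigma\cup\sigma'$ is reasonable and $\val_\sigma\preceq\val_{\sigma'}$. A
\emph{run} is an infinite sequence $\sigma_0,\sigma_1,\dots$ in which
consecutive strategies form steps. Its \emph{length} is the least $t$ for which
$\sigma_t$ is optimal. The run is \emph{$k$-paced} if
\begin{equation}\label{eq:pace}
\val_{\sigma_{t+k}}(u)\succeq\wp(u)+\val_{\sigma_t}(v)
\qquad\text{for all $t\ge0$ and all $(u,v)\in E_0$.}
\end{equation}
\end{definition}

An algorithm which stops at an optimal strategy is regarded as repeating it
forever. Condition \eqref{eq:pace} does not say which edges are to be used. It
only asks that every gain visible at time $t$ be realized by time $t+k$.

\begin{definition}
Let $\sigma,\sigma'$ be deterministic and $\sigma$ reasonable. The pair
$(\sigma,\sigma')$ is
\begin{itemize}
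\item \emph{direct}, if $\sigma'\subseteq I_\sigma$;
\item \emph{greedy}, if $\sigma'$ chooses at every node a successor with maximal
$\val_\sigma$;
\item an \emph{extension step}, if $\sigma'$ is a tight part of some reasonable
$\rho\supseteq\sigma\cup S_\sigma$.
\end{itemize}
\end{definition}

The algorithm by Schewe and Luttenberger makes extension steps with
$\rho=I_\sigma$.

\begin{lemma}\label{lem:steps}
All three kinds of pairs are steps. A run is $k$-paced if among any $k$
consecutive steps there is a greedy step or an extension step.
\end{lemma}

Two simple bounds frame our result. By Fact~\ref{fact}(a), a node has at most
$(|V|/d+1)^d$ possible valuations. Until the strategy is optimal,
\eqref{eq:pace} forces an increase every $k$ steps. Hence, as in \cite{Lut08},
every $k$-paced run has length at most
\begin{equation}\label{eq:upper}
k\cdot|V|\cdot(|V|/d+1)^d .
\end{equation}
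On the other hand, fix a deterministic optimal strategy and always switch to a
strict improvement contained in it. By Fact~\ref{fact}(d) this gives a run of
length at most $|V_0|$ from any start, as observed by V\"oge (see
\cite[Lemma~4.3]{Fri11}).

\begin{theorem}\label{thm:main}
Let $d\ge5$ be odd and $b,k\ge1$. Let $Q\subseteq\{3,\dots,d-1\}$ consist of
$q\ge1$ colors, $q'$ of which are odd. There is a terminating arena $\A$ with
colors in $\{0,\dots,d-1\}$ and $O(d+qb(k^5+q'))$ nodes with the following
property. Every $k$-paced run which starts from $\sigma_\bot$ with a greedy step
or an extension step has length at least $b\,(b+1)^q$.
\end{theorem}

Taking $b=1$ and $Q=\{4,6,\dots,d-1\}$, or else $Q=\{3,\dots,d-1\}$, gives:

\begin{corollary}
For the runs of Theorem~\ref{thm:main} there are families of arenas which force
\begin{enumerate}
\item[(a)] length $2^{\Omega(|V|/k^5)}$;
\item[(b)] length $\Omega(|V|^{d-2})$, for each fixed $k$ and each fixed odd
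$d\ge5$.
\end{enumerate}
With $k=1$, both bounds hold for every run of extension steps from
$\sigma_\bot$.
\end{corollary}

\begin{remark}
\textbf{(a)} Some condition on the first step is needed. Escape edges lie on no
cycle, so a single unrestricted step leads from $\sigma_\bot$ to an optimal
strategy.
\textbf{(b)} By Lemma~\ref{lem:steps}, the theorem covers rules which look ahead
and make $k-1$ steps of their own choice between two greedy steps.
\end{remark}

\section{Counter Arenas}

For $c\ge1$ let $u_c$ be the positive vector for which a node of color $c$ has
profile $(-1)^cu_c$. It exceeds every integer combination of
$u_1,\dots,u_{c-1}$. Put $\eps=u_1$ and $\beta=u_2$.

All nodes which we name have color $0$. Let $w$ be a sum of terms $(-1)^cu_c$. An
\emph{edge to $v+w$} stands for a path to $v$ through nodes of the corresponding
colors, each owned by player $1$ and having one successor. We call $w$ its
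\emph{weight}.

Along a run, the \emph{value} $x_t(v)$ is $\val_{\sigma_t}(v)$ without the entry
for color $0$. We compare values by $<$ and $\le$, and omit $t$ when it is clear.
Deleting this entry preserves weak inequalities. So in a $k$-paced run values
never decrease, they satisfy the equations of Fact~\ref{fact}(a), and
\begin{equation}\label{eq:pacex}
x_{t+k}(u)\ge x_t(v)+w\qquad\text{whenever $u\in V_0$ has an edge to $v+w$.}
\end{equation}
We will use the constants
\[
\ell=28k,\qquad A=3k\ell,\qquad D=4kA,\qquad M=12kD,\qquad J=50k^2 .
\]

\subsection{Delay Lines}

\begin{definition}
A \emph{line} $L$ of length $m$, where $\ell$ divides $m$, consists of nodes
$g_1,\dots,g_m$ of player $0$. It has an \emph{input} $v+w$ and a \emph{base}
$z\in V_0$. Each $g_i$ has two edges besides its escape edge:
\begin{itemize}
\item a \emph{left} edge to $g_{i-1}-\eps$, or to $v+w-\eps$ if $i=1$;
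\item a \emph{right} edge to $g_{i+1}$, or to $z$ if $\ell$ divides $i$.
\end{itemize}
The line is divided into \emph{cells} of $\ell$ consecutive nodes. We write
$\inp(L)=x(g_0)=x(v)+w$ and $\out(L)=x(g_m)$. The line \emph{conducts} if all its
nodes point left. It is \emph{fresh} if no node other than the first nodes of
the cells points left.
\end{definition}

Two neighbors in a cell form an odd cycle, so only one node per cell can turn in
a step. All cells can turn right in parallel. But unless the base rises often,
they can turn left only one after the other. A line is thus quick to reset and
slow to conduct.

\begin{lemma}\label{lem:line}
Consider a $k$-paced run in which no node of the line $L$ ever escapes.
\begin{enumerate}
\item[(a)] If $g_i$ points right, then $x(g_i)=x(z)$. If $g_1,\dots,g_i$ all
point left, then $x(g_i)=\inp(L)-i\eps$. In all other cases $x(g_i)<x(z)$.
\item[(b)] $x_{t+(j-i)k}(g_j)\ge x_t(g_i)-(j-i)\eps$ for $0\le i\le j\le m$.
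\item[(c)] If $x_{t-\ell k}(z)=x_t(z)\ge x_t(g_0)$, then $L$ is fresh at the times
$t$ and $t+1$.
\item[(d)] Let $L$ be fresh at time $t$, and let $x(z)$ change in at most $12k$
steps between the times $t$ and $t'$. Let $T(i)$ be the first time $\ge t$ at
which $g_i$ points left, and $T(0)=t$. If $i<j$ are multiples of $\ell$ and
$T(j)\le t'$, then $T(j)\ge T(i)+(j-i)/2$.
\end{enumerate}
\end{lemma}

\subsection{The Counter}

The counter has one digit for each color in $Q$. A \emph{gate} is a pair
$l=(c,h)\in Q\times\{1,\dots,b\}$, and $c$ is its color. We number the $n=qb$
gates $1,\dots,n$ in lexicographic order and identify a gate with its number. For
$c\in Q$ define
\[
\begin{array}{l|ccc}
 & \pi_c & \omega_c & \eta_{(c,h)}\\\hline
c\text{ even} & 0 & u_{c-1} & h\,u_c\\
c\text{ odd} & -(b+1)u_c & u_c & -(b-h)u_c
\end{array}
\]
Put $\pi_c=0$ for $c\notin Q$. Further, let
\[
\pi[c,m)=\pi_c+\dots+\pi_{m-1},\qquad \gamma=(nJ+1)\beta,\qquad Q^+=Q\cup\{d\}.
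\]
The arena $\A$ has the following lines, where $l=(c,h)$ ranges over the gates.
\begin{center}
\begin{tabular}{l|l|l|l}
line & length & input & base\\\hline
$C$ & $nJD$ & $r_3+\gamma$ & $s$\\
$R_l$ & $A$ & $e_l-\omega_c$ & $p_l$\\
$G^1_l$ & $M$ & $e_l+\beta$ & $z^1_l$\\
$G^0_l$ & $M$ & last node of $G^1_l$ & $z^0_l$
\end{tabular}
\end{center}
Let $C_j$ be node number $jD$ of $C$. The other named nodes are these.
\begin{center}
\begin{tabular}{l|c|l}
node & owner & edges to\\\hline
$v_0$ & 0 & $v_0-\eps$\\
$\bar s_d=\bar r_d$ & 1 & $v_0+u_{d-1}$\\
$e_l$ & 1 & $r_{c+1}+\eta_l$, and the last node of $G^0_l$\\
$\bar s_c$ ($c\in Q$) & 0 & $e_l-\omega_c-A\eps$ for all gates $l$ of color $c$\\
$\bar r_c$ ($c\in Q$) & 0 & the last node of $R_l$ for all gates $l$ of color $c$\\
$s$ & 0 & $\bar s_m+\pi[3,m)$ for $m\in Q^+$\\
$r_c$ ($3\le c\le d$) & 0 & $\bar r_m+\pi[c,m)$ for $m\in Q^+$, $m\ge c$\\
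$p_l$ & 0 & $\bar r_m+\pi[c,m)$ for $m\in Q^+$, $m>c$,\\
 & & and the last node of $R_{(c,h')}$ for $h'<h$\\
$y_j$ ($1\le j\le nJ$) & 1 & $C_j$, and $s+j\beta$\\
$z^a_l$ ($a=0,1$) & 0 & $y_j$ for $j\le lJ$ with $j\equiv a\pmod 2$
\end{tabular}
\end{center}

We let weighted edges with a common head share their paths in three places: the
edges $y_j\to s$, the edges $e_l\to r_{c+1}$ of one color, and the edges into one
$\bar r_m$. In each case the shorter paths are final segments of the longest.
Then the weights $\pi[c,m)$ need $O(qq'b)$ nodes, and the rest of the arena needs
$O(d+nk^5)$ nodes.

Gate $l$ is \emph{closed} if both $G^0_l$ and $G^1_l$ conduct, and \emph{open}
otherwise. A closed gate is an even cycle, so player $1$ has to leave it at
$e_l$. The line $C$ is a clock. As it starts to conduct, the nodes
$y_1,y_2,\dots$ rise in turn, and these ticks reset the two lines of every open
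gate alternately. Gate $l$ receives only the first $lJ$ ticks. Hence the first
open gate is left alone first, and it closes. The new value reaches $s$ quickly,
but reaches the nodes $r_c$ only through the lines $R_l$. In the meantime the
clock and the lower digits are reset.

\begin{lemma}\label{lem:start}
$\A$ is terminating. After a greedy step or an extension step from
$\sigma_\bot$, all lines are fresh, all their nodes have positive values, and
$x(s)\ge u_{d-1}+\pi[3,d)$.
\end{lemma}

From now on we fix a $k$-paced run which begins at such a strategy. An escaping
node has value $0$, so no node of a line ever escapes, and Lemma~\ref{lem:line}
applies.

\subsection{Bound on the Number of Improvement Steps}

A \emph{counter state} is a vector $N\in\{0,\dots,b\}^Q$; put $N_c=0$ for
$c\notin Q$. The gate $(c,h)$ is \emph{set} in $N$ if $h\le N_c$, and
\emph{unset} otherwise. The \emph{successor} of $N$ is obtained by adding one in
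base $b+1$, the lowest color being the least significant digit. Define
\[
w_{c,0}=\pi_c,\qquad w_{c,h}=\eta_{(c,h)}-\omega_c-A\eps\quad(h\ge1),\qquad
W_c=W_c(N)=u_{d-1}+\sum_{m=c}^{d-1}w_{m,N_m}.
\]
The vector $w_{c,h}$ involves no color above $c$, and its coefficient of $u_c$
grows by one with $h$. Its coefficients at odd colors are not positive. Since
$d-1$ is even, it follows that $W_c>0$ for $3\le c\le d$. It also follows that
\begin{align}
W_m+\pi[c,m)&\le W_c &&\text{for $c\le m$, with equality if
$N_c=\dots=N_{m-1}=0$,}\label{eq:default}\\
W_3+\gamma-\omega_c&<W_c &&\text{for $c\in Q$.}\label{eq:omega}
\end{align}
For \eqref{eq:omega}, note that $\omega_c=u_m$ for the largest odd $m\le c$. This
is the highest color in $W_3-W_c+\gamma-\omega_c$, and its coefficient is
negative.

For a gate $l=(c,h)$ put $f_l=x(e_l)-\omega_c-A\eps$. This equals $\out(R_l)$ when
$R_l$ conducts. The edge from $e_l$ to $r_{c+1}$ gives
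\begin{equation}\label{eq:f}
f_l\le x(r_{c+1})+w_{c,h},\qquad\text{with equality if $l$ is closed.}
\end{equation}
Indeed, a closed gate has $\out(G^0_l)=x(e_l)+\beta-2M\eps>x(e_l)$.

\begin{lemma}\label{lem:upper}
At any time, the following holds for any counter state $N$.
\begin{enumerate}
\item[(a)] Let $\Delta\ge0$ and $3\le c\le d$. Suppose $f_l\le W_m+\Delta$ for
every gate $l$ of a color $m\ge c$ whose line $R_l$ conducts. Then for all
$m\ge c$ and all gates $l$ of color $m$, the values $x(r_m)$, $x(p_l)$ and
$\out(R_l)$ are at most $W_m+\Delta$.
\item[(b)] Suppose all gates unset in $N$ are open. Then $f_l\le W_c$ for every
gate $l$, where $c$ is its color. Further, $x(s)\le W_3$, and
$x(e_l)\le W_3+\gamma$ for every unset gate $l$.
\end{enumerate}
\end{lemma}

\begin{definition}
The run \emph{displays} $N$ at time $t$ if at this time
\begin{enumerate}
\item[(i)] $x(s)\ge W_3$, and $f_{(c,N_c)}\ge W_c$ for all $c$ with $N_c>0$;
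\item[(ii)] $C$ is fresh, and $G^0_l$ is fresh for every gate $l$ unset in $N$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:round}
Let $N$ be displayed at time $t_0$, and let $i$ be the first gate unset in $N$.
Then $x_{t_0+2i}(s)=W_3(N)$, and the successor of $N$ is displayed at some time
after $t_0+2i$.
\end{lemma}

Theorem~\ref{thm:main} follows. By Lemma~\ref{lem:start} the state $0$ is
displayed after the first step. So by Lemma~\ref{lem:round} all states are
displayed in turn. Each $i\in\{1,\dots,b\}$ is the first unset gate of exactly
$(b+1)^{q-1}$ states, and $W_3$ grows strictly from state to state. Thus $x(s)$
has not reached its final value after
\[
(b+1)^{q-1}\sum_{i=1}^{b}2i=b\,(b+1)^q
\]
steps. By Fact~\ref{fact}(d), no strategy up to this time is optimal.

\section{Comparison with the Algorithm by Schewe and Luttenberger}

We now show that extension steps can be exponentially faster than all paced
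direct steps. Hence a lower bound for direct steps does not by itself carry over
to extensions.

Let $\A^\circ$ be obtained from $\A$ by redirecting every right edge of every
line to the base of that line. This removes the odd cycles inside the cells. Let
$\Lambda$ be the set of all left edges of the lines $G^0_l$ and $G^1_l$.

\begin{theorem}\label{thm:sep}
The arena $\A^\circ$ is terminating, and the following holds for runs from
$\sigma_\bot$.
\begin{enumerate}
\item[(a)] Every $k$-paced run of direct steps whose first step is greedy, or
leads to a tight part of $I_{\sigma_\bot}$, has length at least $b\,(b+1)^q$.
\item[(b)] One can make every step an extension step with
$\rho=I_\sigma\cup\Lambda$. The resulting run has length at most $|V|+1$.
\end{enumerate}
\end{theorem}

For $b=k=1$ and $Q=\{4,6,\dots,d-1\}$, the algorithm by Schewe and Luttenberger
thus needs $2^{\Omega(|V|)}$ steps on $\A^\circ$. Adding one fixed set of edges in
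every step makes this number linear.

\section{Conclusions}

We asked whether the locally optimal step of \cite{Lut08} can be turned into a
polynomial algorithm by valuating larger reasonable strategies. Such strategies
can help exponentially, but no choice of them is polynomial on all arenas. The
proof uses only that consecutive strategies have a reasonable union, that
valuations do not decrease, and that the run keeps pace with value iteration. For
all rules with these properties, started as in Theorem~\ref{thm:main}, the
counting bound \eqref{eq:upper} is tight up to a factor $O(|V|^3)$ when $k$ and an
odd $d\ge5$ are fixed.

As in \cite{Fri11}, player $1$ wins every node of our arenas, and the bound
concerns the time until the iteration stops. The arenas have unbounded
out-degree. The theorem says nothing about rules which may ignore a profitable
edge for $|V|$ steps, as single-switch rules do. Short $k$-paced runs always exist
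for $k=|V_0|$, and need not exist for $k\le|V|^{1/5-\delta}$ with $\delta>0$. We
do not know the threshold in between.

\newpage
\appendix

\section{Example: An Extension Step and How a Cell Prevents It}

Take three nodes $g_1,g_2,g_3$ of player $0$ with left edges as in a line. Let the
input have the fixed value $2\beta$ and the base $z$ the fixed value $\beta$.
Initially all three nodes point right.

Suppose first that all right edges lead to $z$. The left edge of $g_1$ promises
$2\beta-\eps$, and the other two promise $\beta-\eps$. So $I_\sigma$ contains only
the first left edge, and direct steps turn the nodes left one at a time. But the
set of all edges is reasonable, and a single extension step turns all three.

Now let the right edges be $g_1\to g_2\to g_3\to z$, as in a cell. The values are
the same as before. However, the left edge of $g_2$ forms an odd cycle with the
current edge of $g_1$, and likewise for $g_3$ and $g_2$. No step of any kind can
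turn a node other than $g_1$ left.

\section{Missing Proofs}

\subsection{Extended Improvement Steps}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
As $\sigma$ is deterministic, $\sigma\subseteq I_\sigma$. So a direct pair is a
step by Fact~\ref{fact}(c). A greedy pair is direct. If it chooses $(u,v')$, then
for all $(u,v)\in E_0$
\[
\val_{\sigma'}(u)=\wp(u)+\val_{\sigma'}(v')\succeq\wp(u)+\val_\sigma(v')
\succeq\wp(u)+\val_\sigma(v).
\]
For an extension step, $\sigma\cup\sigma'\subseteq\rho$ is reasonable, and
$\val_\sigma\preceq\val_\rho=\val_{\sigma'}$. If $(u,v)\in S_\sigma$, then
$\val_\rho(u)\succeq\wp(u)+\val_\rho(v)\succeq\wp(u)+\val_\sigma(v)$. For any other
$(u,v)\in E_0$ we have
$\val_\rho(u)\succeq\val_\sigma(u)\succeq\wp(u)+\val_\sigma(v)$. Since valuations
never decrease, \eqref{eq:pace} follows.
\end{proof}

\subsection{Delay Lines}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
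For neighbors $g_i,g_{i+1}$ in a cell, the right edge of $g_i$ and the left edge
of $g_{i+1}$ form an odd cycle. So the nodes of a cell which point left form an
initial segment. As the union of two consecutive strategies is reasonable, the
size of this segment changes by at most one in a step.

(a) From a node pointing right, the chosen edges lead to $z$ with weight $0$. From
a node pointing left they lead, with weight $-\eps$ per node, to the input or to a
node pointing right.

(b) Apply \eqref{eq:pacex} to $j-i$ left edges.

(c) Applying \eqref{eq:pacex} to at most $\ell$ right edges gives
$x_t(g_i)\ge x_{t-\ell k}(z)=x_t(z)$ for all $i$. By (a), a node pointing left
would have a smaller value. So all nodes point right at time $t$, and at most one
node per cell, the first, points left at time $t+1$.

(d) Consider a cell $g_{i+1},\dots,g_{i+\ell}$ with $T(i+\ell)\le t'$. Up to time
$T(i+\ell)$, at least $\ell-1$ steps turn one of its nodes left. At least
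$\ell-1-12k$ of these leave $x(z)$ unchanged. In such a step the turning node has
value $x(z)$ before, hence at least $x(z)$ afterwards. By (a), all earlier nodes of
the line then point left. So the step ends at a time $\ge T(i)$. Therefore
\[
T(i+\ell)\ge T(i)+\ell-2-12k\ge T(i)+\ell/2 .
\]
Apply this to the cells between $i$ and $j$, starting with the last.
\end{proof}

\subsection{The Counter}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
List the parts of $\A$ as follows. Begin with $v_0$, $\bar r_d$, $r_d$. For
$c=d-1,\dots,3$ continue with those of the following which exist: the nodes $e_l$
of color $c$; $\bar s_c$; then $p_{(c,h)}$ and $R_{(c,h)}$ for $h=1,\dots,b$;
$\bar r_c$; $r_c$. Finish with $s$, $C$, all $y_j$, all $z^a_l$, all $G^1_l$, and
all $G^0_l$.

Every edge leads to $\bot$ or to an earlier part, except for the loop at $v_0$, the
edges inside a line, and the edges from $e_l$ to $G^0_l$. The loop and all cycles
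inside a line are odd. Hence, against a reasonable strategy, player $1$ reaches
$\bot$ by never moving from $e_l$ to $G^0_l$. Every cycle contains a node of player
$0$, so $\sigma_\bot$ is reasonable. Thus $\A$ is terminating.

Under $\sigma_\bot$, the nodes of player $0$ and the nodes $y_j$ have value $0$.
Their valuations are $\succ0$, because they have color $0$. So all right edges, and
all edges from $z^a_l$ to some $y_j$, are strict improvements.

Let $\iota$ result from a greedy step. Under $\iota$, each $z^a_l$ chooses some
$y_j$, and the nodes $s$, $r_c$, $p_l$ choose $\bar r_d$. No node of a line escapes,
and only the first node of a line can point left. Hence every play from a line to
$\bot$ visits the color $d-1$, and has positive value. The node $v_0$ escapes, so
$x(s)=u_{d-1}+\pi[3,d)$.

Now let $\rho\supseteq\sigma_\bot\cup S_{\sigma_\bot}$ be reasonable. Then
$\rho\supseteq\iota$, so its values are at least those of $\iota$. It contains all
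right edges. So it contains left edges only at the first nodes of cells.
\end{proof}

\subsection{Bound on the Number of Improvement Steps}

Since $W_c>0$, escape edges do not affect the upper bounds below.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
(a) We use induction along the list from the previous proof, and show
$x(\bar r_m)\le W_m+\Delta$ as well. We have $x(\bar r_d)=W_d$. The bounds for $p_l$,
$\bar r_m$ and $r_m$ follow from those for their successors and from
\eqref{eq:default}. Finally, $\out(R_l)=f_l$ if $R_l$ conducts, and
$\out(R_l)\le x(p_l)$ otherwise.

(b) For an open gate $l$, Lemma~\ref{lem:line}(a) and the edges $y_j\to s$ give
\begin{equation}\label{eq:open}
x(e_l)\le\out(G^0_l)\le\max\{x(z^0_l),x(z^1_l)\}\le x(s)+\gamma .
\end{equation}
Let $\Delta$ be the maximum of $f_{(c,h)}-W_c$ over all gates, and suppose
$\Delta>0$. Among the gates attaining it, choose $l=(c,h)$ with maximal $c$. By
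\eqref{eq:default}, $x(s)\le W_3+\Delta$. Part (a), applied to $c+1$ and a smaller
value of $\Delta$, gives $x(r_{c+1})<W_{c+1}+\Delta$.

If $l$ is set, \eqref{eq:f} gives $f_l<W_{c+1}+\Delta+w_{c,N_c}=W_c+\Delta$. If $l$
is unset, \eqref{eq:open} and \eqref{eq:omega} give
$f_l\le W_3+\Delta+\gamma-\omega_c<W_c+\Delta$. Both are contradictions. So
$\Delta\le0$, and the other two claims follow from \eqref{eq:default} and
\eqref{eq:open}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $i=(c,N_c+1)$. All gates of colors below $c$ are set. Let $N'$ be the successor
of $N$, and put $W=W_3(N)$, $W'_c=W_c(N')$, and $W'=W_3(N')=W'_c+\pi[3,c)$. We have
\begin{equation}\label{eq:gaps}
W+\gamma<W_{c+1}+\eta_i,\qquad W+\gamma<W',\qquad W_{m+1}+\eta_l+\beta<W'
\end{equation}
for all gates $l$ of a color $m<c$. In each inequality the two sides agree above
color $c$, and the right side has the larger coefficient of $u_c$.

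Let $t_1$ be the first time $\ge t_0$ at which a gate unset in $N$ is closed, or
$\infty$ if there is none. By (ii), $t_1>t_0$.

\medskip\noindent\emph{Step 1: The stored value.}
By (i) and Lemma~\ref{lem:upper}(b), $x(s)=W$ during $[t_0,t_1)$. If $N_m>0$, then
(i) and Lemma~\ref{lem:line}(b) give $\out(R_{(m,N_m)})\ge W_m$ from time $t_0+Ak$
on. Now apply \eqref{eq:pacex} twice, using the equality case of \eqref{eq:default}.
As $D/2\ge Ak+2k$, from time $t_0+D/2$ on we get
\begin{equation}\label{eq:store}
x(r_m)\ge W_m\ \text{ for all $m$},\qquad
x(p_l)\ge W_c\ \text{ for all unset gates $l$ of color $c$.}
\end{equation}
Before $t_1$ these are equalities, by Lemma~\ref{lem:upper}.

\medskip\noindent\emph{Step 2: The clock.}
Let $\theta_0=t_0$ and $\theta_{nJ+1}=\infty$. For $1\le j\le nJ$ let $\theta_j$ be
the first time $\ge t_0$ at which $C_j$ points left. The base of $C$ is constant
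during $[t_0,t_1)$, so Lemma~\ref{lem:line}(d) gives
\begin{equation}\label{eq:slow}
\theta_j\ge\theta_{j-1}+D/2\qquad\text{if $j\ge1$ and $\theta_j<t_1$.}
\end{equation}
Consider times in $[t_0,t_1)$. Before $\theta_j$ we have $x(C_j)=x(y_j)=W$. At time
$\theta_j$ the value of $C_j$ does not drop. So by Lemma~\ref{lem:line}(a) and Step~1
it becomes $W+\gamma-jD\eps$, which exceeds $W+j\beta$. Hence $x(y_j)=W+j\beta$ from
$\theta_j$ on.

Apply Lemma~\ref{lem:line}(b) to $C_{j-1}$ at time $\theta_{j-1}$, or for $j=1$ to
the input at time $t_0+D/2$. It shows that $C_j$ exceeds $W$ at most $Dk$ steps later,
so
\begin{equation}\label{eq:fast}
\min\{\theta_j,t_1\}\le\theta_{j-1}+D/2+Dk\qquad\text{for $1\le j\le nJ$.}
\end{equation}

The nodes $y_1,\dots,y_{nJ}$ have constant values during
$[\theta_j,\min\{\theta_{j+1},t_1\})$. By \eqref{eq:pacex}, after $k$ steps of this
interval every $z^a_l$ has the best value among its successors. So before $t_1$ the
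nodes $z^a_l$ change their values only in steps which end in some
$[\theta_j,\theta_j+k]$. Moreover, for $1\le j\le lJ$ and $a=j\bmod2$,
\begin{equation}\label{eq:bases}
x(z^a_l)=W+j\beta,\quad x(z^{1-a}_l)=W+(j-1)\beta
\quad\text{during }[\theta_j+k,\min\{\theta_{j+1},t_1\}).
\end{equation}

Put $\kappa_0=t_0$ and $\kappa_j=\theta_j+k+\ell k$ for $j\ge1$. Let $j^*\le nJ$ be
maximal with $\kappa_{j^*}<t_1$. Since $k+\ell k<D/2$, \eqref{eq:slow} gives
$\kappa_j<\theta_{j+1}$ for $j\le j^*$. For $j\le j^*$ with $j<nJ$, we call
$[\kappa_j,\min\{\kappa_{j+1},t_1\}]$ \emph{period $j$}. By \eqref{eq:fast} it has at
most $2Dk$ steps. If $j\ge1$, a node $z^a_l$ changes its value in at most $k+2$ of
them, namely those ending in $[\theta_{j+1},\theta_{j+1}+k]$ or at $t_1$. In period
$0$ there are at most $k$ further changes.

\medskip\noindent\emph{Step 3: The ticks keep the gates open.}
Let $l$ be unset, let $0\le j\le\min\{j^*,lJ\}$, and put $a=j\bmod2$. We claim that
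$G^a_l$ is fresh at time $\kappa_j$, and that for $j<lJ$ it does not conduct during
period $j$.

The second claim follows from the first by Lemma~\ref{lem:line}(d), because
$2Dk<M/2$. We prove the first by induction. For $j=0$ it is (ii). For $j\ge1$, the
line $G^{1-a}_l$ does not conduct at time $\kappa_j$, which ends period $j-1$. So at
this time, by \eqref{eq:bases},
\[
\inp(G^a_l)\le\out(G^{1-a}_l)+\beta\le W+j\beta .
\]
The base of $G^a_l$ has value $W+j\beta$ throughout $[\kappa_j-\ell k,\kappa_j]$.
Lemma~\ref{lem:line}(c) proves the claim.

\medskip\noindent\emph{Step 4: Gate $i$ closes.}
Let $l$ be unset with $j^*<lJ$. Then period $j^*$ ends at $t_1<\infty$, and by Step~3
gate $l$ is open at $t_1$. This cannot hold for all unset gates, so $j^*\ge iJ$.

Put $v=W+iJ\beta$. As $J$ is even, $G^0_i$ is fresh at time $\kappa_{iJ}$. So at this
time $\out(G^0_i)=v$, and $x(e_i)=v$ by \eqref{eq:store} and \eqref{eq:gaps}. Apply
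Lemma~\ref{lem:line}(b) to $G^1_i$ and then to $G^0_i$. After $2Mk$ further steps,
$\out(G^0_i)\ge v+\beta-2M\eps>v$. But before $t_1$ both bases of gate $i$ have value
at most $v$, so that $\out(G^0_i)\le v$ by \eqref{eq:open}. Hence
\[
t_1\le\kappa_{iJ}+2Mk<\kappa_{iJ}+JD/2 .
\]
With \eqref{eq:slow} this gives $j^*<(i+1)J$. So all unset gates $l>i$ are open at
$t_1$, and gate $i$ is closed. By \eqref{eq:f} and \eqref{eq:store},
\begin{equation}\label{eq:jump}
f_i\ge W'_c\qquad\text{from time $t_1$ on.}
\end{equation}
Further, $t_1>\kappa_{iJ}>t_0+2i$, which proves $x_{t_0+2i}(s)=W$.

\medskip\noindent\emph{Step 5: Only $s$ sees the new value.}
Let $t_2$ be the first time $\ge t_1$ at which one of the following lines conducts:
\begin{itemize}
\item $R_l$, for an unset gate $l$ of color $c$;
\item $G^1_l$, for an unset gate $l\ne i$.
\end{itemize}
Consider a time in $[t_1,t_2)$. All unset gates except $i$ are open. Apply
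Lemma~\ref{lem:upper}(b) to the state obtained from $N$ by increasing $N_c$ by one
and keeping the other digits. It gives $f_l\le W_m$ for gates of a color $m>c$, and
$f_l\le W'_c$ for gates of color $c$.

Next apply Lemma~\ref{lem:upper}(a) to $N$ and $\Delta=0$, for the colors
$m=c+1,c,\dots,3$ in turn. For $m\le c$ its hypothesis holds for the following reason.
A set gate of color $m$ has $f_l\le x(r_{m+1})+w_{m,N_m}\le W_m$ by \eqref{eq:f}, and
the line $R_l$ of an unset gate of color $m$ does not conduct. We obtain
\begin{equation}\label{eq:old}
x(r_m),\ x(p_l),\ \out(R_l)\le W_m\qquad\text{during }[t_1,t_2),
\end{equation}
for all $m$ and all gates $l$ of color $m$. The bounds on the $f_l$ and
\eqref{eq:default} also give $x(s)\le W'$. By \eqref{eq:gaps}, $\inp(C)<W'$. So all
nodes $C_j$, $y_j$ and $z^a_l$ have value at most $W'$.

Starting from \eqref{eq:jump}, apply \eqref{eq:pacex} to $\bar s_c$, to $s$, to the
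right edges of the $C_j$, and to the $z^a_l$. This yields
\begin{equation}\label{eq:new}
x(s)=x(z^0_l)=x(z^1_l)=W'\qquad\text{during $[t_1+4k,t_2)$, for all gates $l$.}
\end{equation}

\medskip\noindent\emph{Step 6: The time $t_2$.}
By \eqref{eq:jump} and Lemma~\ref{lem:line}(b), $\out(R_i)\ge W'_c>W_c$ at time
$t_1+Ak$. So \eqref{eq:old} gives $t_2\le t_1+Ak$.

Let $l\ne i$ be unset, and let $j$ be the odd one of $j^*-1$ and $j^*$. By Step~3,
$G^1_l$ is fresh at time $\kappa_j$. At most two periods lie between $\kappa_j$ and
$t_1$. Hence $t_2-\kappa_j\le4Dk+Ak<M/2$. By Step~2 and \eqref{eq:new}, the value of
$z^1_l$ changes in at most $2(k+2)+4k+1\le12k$ of these steps. By
Lemma~\ref{lem:line}(d), $G^1_l$ does not conduct at time $t_2$.

So at time $t_2$ the line $R_l$ conducts for some unset gate $l$ of color $c$. By
Step~1 and \eqref{eq:old}, its base has value $W_c$ throughout $[t_0+D/2,t_2)$. At
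time $t_1-1$, Lemma~\ref{lem:upper}(b) and \eqref{eq:omega} give
$\inp(R_l)\le W+\gamma-\omega_c<W_c$. Since $t_1>\kappa_1$, we have
$t_1-1-\ell k\ge t_0+D/2$. So $R_l$ is fresh at time $t_1$, by
Lemma~\ref{lem:line}(c). Between $t_1$ and $t_2$ its base changes at most once, and
Lemma~\ref{lem:line}(d) gives
\begin{equation}\label{eq:wait}
t_2\ge t_1+A/2\ge t_1+4k+\ell k+1 .
\end{equation}

\medskip\noindent\emph{Step 7: $N'$ is displayed at time $t_2$.}
Condition (i) follows from \eqref{eq:new} and \eqref{eq:jump}; the digits above $c$
are unchanged. For (ii) we apply Lemma~\ref{lem:line}(c) at time $t_2-1$. By
\eqref{eq:new} and \eqref{eq:wait}, the bases of $C$ and of all $G^0_l$ have then had
the value $W'$ for $\ell k$ steps. We already know $\inp(C)<W'$.

It remains to show $\inp(G^0_l)=\out(G^1_l)\le W'$ for each gate $l$ unset in $N'$.
If $l>i$, then $G^1_l$ does not conduct, and its base has value $W'$. Otherwise $l$
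has a color $m<c$. Then \eqref{eq:old} and \eqref{eq:gaps} give
$\inp(G^1_l)\le W_{m+1}+\eta_l+\beta<W'$, and the base again has value $W'$. In both
cases Lemma~\ref{lem:line}(a) gives $\out(G^1_l)\le W'$.
\end{proof}

\subsection{Comparison with the Algorithm by Schewe and Luttenberger}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The list in the proof of Lemma~\ref{lem:start} shows that $\A^\circ$ is terminating.

(a) In $\A^\circ$, call a line fresh if no node other than $g_1$ points left. For
$i\ge2$ the left edge of $g_i$ is not in $I_{\sigma_\bot}$. So all lines are fresh
after the first step, and the other claims of Lemma~\ref{lem:start} keep their proofs.

We check Lemma~\ref{lem:line} for direct steps. Parts (a) and (b) are unchanged. If
$g_{i-1}$ and $g_i$ both point right, the left edge of $g_i$ promises $x(z)-\eps$ and
is no improvement. So for $i\ge2$ the node $g_i$ can turn left only if $g_{i-1}$
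points left before the step. In (c), all nodes point right at time $t$ as before, so
the line is fresh at time $t+1$. In (d) we get
$T(j)\ge T(i)+j-i-1\ge T(i)+(j-i)/2$.

The proofs of Lemmas~\ref{lem:upper} and~\ref{lem:round} use lines only through
Lemma~\ref{lem:line} and through one more property: the last node of a cell has an
edge to the base, which it chooses when the line is fresh. This also holds in
$\A^\circ$. So the bound of Theorem~\ref{thm:main} carries over.

(b) A cycle is odd if and only if its weight is negative. We first show by induction
that $\rho=I_\sigma\cup\Lambda$ is reasonable in every step.

Let $\sigma=\sigma_\bot$. Then $x(e_l)\le0$, so the edges from $\bar s_c$ and from
$R_l$ to $e_l$ are not in $\rho$. Hence no edge of $\rho$ or of player $1$ enters the
part formed by $e_l$, $G^0_l$ and $G^1_l$ from another named node. The only cycle
inside this part has weight $\beta-2M\eps>0$. All other cycles avoid $\Lambda$, and
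are not odd by Fact~\ref{fact}(c).

Now let $\sigma$ be a tight part of a reasonable strategy containing $\Lambda$, and
let $x$ be its values. Number the nodes of $G^1_l$ and then of $G^0_l$ as
$g_1,\dots,g_{2M}$. Put $\varphi(g_i)=x(e_l)+\beta-i\eps$, and put $\varphi=x$ on all
other named nodes. By Fact~\ref{fact}(a), $\varphi(g_i)\le x(g_i)$.

We claim that $\varphi(u)\le\varphi(v)+w$ for every edge from $u$ to $v+w$ which lies
in $\rho$ or belongs to player $1$. On $\Lambda$ we have equality. For the edge from
$e_l$ to $g_{2M}$ the claim holds because $\beta>2M\eps$. For every other edge, $v$ is
not one of the $g_i$, and $\varphi(u)\le x(u)\le x(v)+w=\varphi(v)+w$. Summing along a
cycle shows that its weight is not negative. So $\rho$ is reasonable.

From time $1$ on we have $x(g_{2M})>x(e_l)$, so the valuation of $e_l$ is determined
by that of $r_{c+1}$. Delete the edges from $e_l$ to $G^0_l$ and the first edge of the
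loop at $v_0$, which is never an improvement. The remaining graph is acyclic. The run
is $1$-paced by Lemma~\ref{lem:steps}. So if the valuations of all successors of a node
in this graph are constant from a time $t\ge1$ on, its own valuation is constant from
time $t+1$ on. Hence all valuations are constant from time $|V|+1$ on. By
\eqref{eq:pace}, the strategy at this time has no strict improvement.
\end{proof}

\end{document}
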